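# Nonlinear Tree Pattern Matching in Randomized Near-Linear Time, and its Use in AI Compilers

Claude

*Autonomous unpublished manuscript*

## Abstract

A rewriting pass must find every node of a term of size $n$ at which a pattern of size $m$ matches. Without repeated variables, this has been possible in near-linear time since the 1990s. For *nonlinear* patterns, which repeat variables, the best worst-case bound we know of is essentially the trivial $O(nm)$.

We give a randomized algorithm with expected time $\tilde O(n+m)$ on every input. It never misses a match, and with high probability it reports no false one. It handles the well-scoped patterns of the CorePyPM calculus that have no alternates or recursion and whose guards are conjunctions of linear equations. The same bound holds for graph patterns in computation graphs, for occurrences that are injective on operators and in which only the root operator has outside uses.

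For patterns built from operators, variables and alternates, we obtain expected time $O((n+m)^{3/2-\varepsilon})$ for a constant $\varepsilon>0$, with the same error guarantee. Here the alternates must start with distinct operators and agree on the variables they share with the rest of the pattern.

## 1 Introduction

AI compilers use pattern matching to find the parts of a model that can be replaced by optimized kernels. PyPM, due to Cutler, Collins, Fan, Ravishankar and Grover [8], is a language for writing such patterns. Its core calculus, CorePyPM, includes repeated variables, function variables, guards, match constraints, alternates and recursion. Its matcher visits each node and tries the pattern there from scratch.

The authors of PyPM observe that time is spent on partial matches that eventually fail, and they accept some inefficiency as the price of an expressive language. This raises a basic question: which features really force a matcher to pay for the whole pattern at every node?

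Repeated variables are the first suspect. The pattern `MatMul(x,x)` compares two places in the subject. A large pattern makes many such comparisons, and each of them concerns a different pair of nodes once the pattern moves. Hash-consing makes one comparison cheap, but there can be $\Theta(nm)$ distinct comparisons.

We show that they can all be made together in near-linear time. The main tool is a fast algorithm for sliding a weighted tree over another weighted tree.

### Fast Matching, for Linear Patterns and Otherwise

The systematic study of tree pattern matching began with Hoffmann and O'Donnell [14]. For linear patterns, Kosaraju [16] broke the $O(nm)$ bound, Dubiner, Galil and Magen [10] reached $\tilde O(n\sqrt m)$, and Cole, Hariharan and Indyk [5, 6] reached near-linear time.

For nonlinear patterns, the algorithm of Ramesh and Ramakrishnan [18] is linear on average over inputs. We know of no earlier algorithm that improves on $O(nm)$ by a polynomial factor in the worst case. The special case of strings is called *function matching*. Amir, Aumann, Cole, Lewenstein and Porat [3] solved it in randomized near-linear time using the Fourier transform. Their method depends on positions being integers, whereas positions in a tree are words that do not commute.

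### Contributions

We prove three main results. Each matching algorithm is randomized, and can err only by reporting a false match, with polynomially small probability.

1. We match nonlinear tree patterns at all nodes in expected time $\tilde O(n+m)$ (Theorem 2). Patterns may also contain function variables, local variables, and match constraints and linear-equation guards on variables already matched. They may not contain alternates or recursion.
2. We obtain expected time $O((n+m)^{3/2-\varepsilon})$ for patterns made of operators, variables and alternates, when the alternates have distinct head operators and agree on their shared variables (Theorem 4).
3. We extend the near-linear bound to graph patterns in computation graphs, for *sealed* occurrences: those that are injective on operators and expose no intermediate result (Theorem 5). For guard-free patterns, a maximal disjoint family of these can be found with no error (Corollary 6).

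We also give reductions showing what near-linear matching would imply for alternates, recursion and unrestricted sharing (Theorem 7). Our results are asymptotic, and we have not implemented them.

## 2 The Algorithm Explained Via Examples

### 2.1 Repeated Variables

Consider a stack of layers and a pattern that asks for tied weights.

```
subject:  Layer(w1, Layer(w2, Layer(w3, ...)))
pattern:  Layer(x, Layer(y, Layer(y, Layer(x, rest))))
```

Number the subterms so that equal subterms get equal numbers, and let $c_i$ be the number of the $i$th weight. Choose random field elements $r,r'$. The value
$$r(c_i-c_{i+3})+r'(c_{i+1}-c_{i+2})$$
is zero if the pattern matches at layer $i$, and is otherwise zero only with small probability. Its coefficients do not depend on $i$, so one convolution evaluates it at all layers. This is the idea of [3].

### 2.2 Branching Patterns

Now let the pattern look inside the layers.

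```
Layer(MatMul(x,y), Layer(Trans(x), Layer(MatMul(y,z), rest)))
```

The occurrences of `x`, `y` and `z` have addresses of the form $2^h11$ or $2^h12$. Moving down one layer increases $h$ and leaves the suffix alone. We can therefore use one convolution for each suffix.

Two difficulties remain. There may be $\Theta(m)$ suffixes, so a full-length convolution for each is too expensive. Also, a general subject has no single direction in which to slide. We overcome both by first discarding the nodes where the *shape* of the pattern does not fit. The survivors fall into $O(n/m)$ periodic runs, and the convolutions for these runs are sparse, with total size $O(n)$.

### 2.3 Alternates

In the GELU example of [8], halving is written as `Div(x,2) ∥ Mul(x,0.5)`. The head operator of the subject selects one branch. Since both branches contain `x`, we can give their occurrences the same random coefficient, and the test remains valid whichever is selected. However, different nodes now use different parts of the pattern, so there is no single shape to filter by. This case needs a more general and slower algorithm.

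## 3 Theory

A *tree* is a finite, nonempty, prefix-closed set of words over an integer alphabet, stored with one record per node. It is *ordered* if the children of each node $u$ are $u1,\dots,ur$ for some $r\ge0$. The positions of a term form an ordered tree. A tree $P$ *fits* at $v\in T$ if $vP=\{vw:w\in P\}$ is contained in $T$.

We write $N=n+m$, and $\tilde O$ hides factors polylogarithmic in $N$. We use a word RAM with $\Theta(\log N)$-bit words. Symbols, coefficients and attribute values are integers of absolute value $N^{O(1)}$. Expectations are over the algorithm's coins, for an arbitrary input.

Arithmetic takes place in $\mathbb F_q$, for a prime $q=N^{\Theta(1)}$ with a sufficiently large exponent. We also need $\zeta\in\mathbb F_q^*$ of order greater than $2N$. Both can be found by sampling and testing in expected time $\tilde O(N)$, because at most $(2N)^2$ elements have order at most $2N$.

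### 3.1 Tree Correlations

For weights $a:P\to\mathbb F_q$ and $b:T\to\mathbb F_q$, define their *correlation* by
$$(a\star b)(v)=\sum_{w\in P,\ vw\in T}a(w)\,b(vw).$$

**Theorem 1 (Fitting Correlation).** *Let $P,T$ be ordered trees with $m,n$ nodes, and let $S$ be a given set of nodes at which $P$ fits. Given $q$ and $\zeta$, the values $(a\star b)(v)$ for all $v\in S$ can be computed deterministically in time $\tilde O(n+m)$.*

The proof occupies the rest of this subsection. We first treat integer positions, and then reduce trees to that case.

#### 3.1.1 Sparse Correlations

**Lemma 1.** *Let $I,A,B\subseteq\{0,\dots,2N\}$ be nonempty sets with $I+A\subseteq B$. Given $a:A\to\mathbb F_q$ and $b:B\to\mathbb F_q$, the sums $\sum_{h\in A}a(h)b(i+h)$ for all $i\in I$ can be computed in time $\tilde O(|B|)$.*

*Proof.* Put $k=|B|$, so that $|I|,|A|\le k$. The points $\zeta^t$ for $t\in B$ are distinct. By interpolation, find $\lambda_0,\dots,\lambda_{k-1}$ with $b(t)=\sum_{j<k}\lambda_j\zeta^{tj}$ for all $t\in B$. For $i\in I$ we then have
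$$\sum_{h\in A}a(h)b(i+h)=\sum_{j<k}\lambda_js_j\zeta^{ij},\qquad\text{where } s_j=\sum_{h\in A}a(h)\zeta^{hj}.$$
The $s_j$ are the first $k$ coefficients of the series $\sum_{h\in A}a(h)/(1-\zeta^hX)$. Obtain them by adding the fractions in a balanced tree and doing one series division. Finally, evaluate $\sum_j\lambda_js_jX^j$ at the points $\zeta^i$ for $i\in I$. Each step takes $\tilde O(k)$ field operations [13, Chapters 8–10]. ∎

#### 3.1.2 Runs

The decomposition below adapts the periodic spine of Cole and Hariharan [5].

We may assume that $S\ne\emptyset$ and $2\le m\le n$. In both trees, insert a node of weight zero between each node and its list of children. This doubles the sizes and preserves fitting and the required sums. In the rest of this subsection, $m$ and $n$ denote the new sizes.

Call a node of either tree *big* if its subtree has more than $m/2$ nodes. The big nodes of $P$ form a path from the root. Let $\sigma$ be the last one. It is a nonempty word, since the root's only child is big.

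Let $d\le|\sigma|$ be the smallest period of $\sigma$, and let $\pi$ be its prefix of length $d$. The word $\pi$ is not a proper power, so it occurs in $\pi\pi\pi\cdots$ only at offsets divisible by $d$. Write $R_s$ for the prefix of $\pi\pi\pi\cdots$ of length $s$. Let $L\ge|\sigma|$ be the largest $s$ with $R_s\in P$.

For $v\in S$, define
$$\operatorname{spine}(v)=\{vR_s:0\le s\le|\sigma|\},\qquad \operatorname{track}(v)=\{vR_s:d\le s\le L\}.$$
Every spine node is big in $T$. Join two members of $S$ when their tracks meet, and call the connected components *runs*.

Suppose $vR_s=v'R_{s'}$ with $s>s'\ge d$. Then $\pi$ occurs in $R_s$ at offset $s-s'$, so $v'$ is $v$ followed by a power of $\pi$. Hence all members of a run become the same word when trailing copies of $\pi$ are deleted. A run therefore has the form $\{v\pi^i:i\in I\}$, where $v$ is its shallowest member, the *leader*.

The union of the tracks of a run is its *core*:
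$$\{vR_s:d\le s\le e\},\qquad e=L+d\max I.$$
Distinct runs have disjoint cores.

The big nodes of $T$ form a subtree with fewer than $2n/m$ leaves. Cut each of its edges that leaves a node with two or more big children. This produces fewer than $4n/m$ paths, which we call *segments*.

**Lemma 2.** *There are at most $16n/m$ runs.*

*Proof.* Assign each leader $v$ to the segment containing $v\sigma$. We claim that a node $z$ lies on the spines of at most two leaders assigned to any one segment.

At most one leader has $z$ at offset $d$ or more, because $z$ is then in its core. Suppose two leaders assigned to the same segment both have $z$ at offsets below $d$. Their distance $\delta$ satisfies $0<\delta<d$. Their spines end in the same segment, so both lie along one path from the root. Then $\sigma$ has period $\delta$, contradicting the choice of $d$. This proves the claim.

For each segment, set aside the assigned leaders whose spine contains its first node, and the leader whose spine ends at its last node, if any. This removes at most three leaders per segment, and at most $12n/m$ in total.

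For any remaining leader $v$, the spine lies inside its segment, and every spine node has exactly one big child. Let $W_v$ be $vP$ with the subtree of the big child of $v\sigma$ removed. No child of $\sigma$ is big in $P$, so $|W_v|\ge m/2$. The lowest big ancestor of each node of $W_v$ lies on the spine of $v$, where a node counts as its own ancestor. By the claim, each node belongs to at most two of the sets $W_v$. So at most $4n/m$ leaders remain. ∎

To find the runs, take a shallowest unassigned $v\in S$, set $e=L$, and walk down the nodes $vR_s$. On reaching $v\pi^i\in S$ with $(i+1)d\le e$, add it to the run and set $e=L+id$. Stop at offset $e$. The cost is $O(d)$ plus the size of the core. By Lemma 2, the total is $O(n)$.

#### 3.1.3 Keys

Write each $w\in P$ as $R_sy$ with $s$ maximal. Its *key* is the pair $(s\bmod d,\,y)$. There are at most $m$ keys. For each residue $r$, the words $y$ for which $(r,y)$ is a key form a tree $K_r$, and these trees can be built in time $\tilde O(m)$.

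For a key $\kappa=(r,y)$, and a run with leader $v$, index set $I$ and end $e$, define
$$A_\kappa=\{h:\pi^hR_ry\in P\},\qquad B_\kappa=\{h:hd+r\le e,\ v\pi^hR_ry\in T\}.$$
Every $h\in A_\kappa$ satisfies $hd+r\le L$. Since $P$ fits at each member of the run, it follows that $I+A_\kappa\subseteq B_\kappa$.

**Lemma 3.** *The sizes $|B_\kappa|$, summed over all runs and keys, total $O(n)$. These sets and their nodes can be listed in time $\tilde O(n)$.*

*Proof.* For one run, we are counting the nodes $vR_sy\in T$ with $0\le s\le e$ and $y\in K_{s\bmod d}$. Distinct pairs $(s,y)$ give distinct nodes, because a nonempty $y$ leaves the periodic path at its first letter. There are three cases.

* *$s<d$.* There are at most $m$ such nodes per run, and hence $O(n)$ overall.
* *$s\ge d$, and $y$ is empty or starts by entering a node that is not big.* Since $vR_d$ is big, the lowest big ancestor of $vR_sy$ lies in the core. Cores are disjoint, so each node of $T$ is counted at most once in this case.
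* *$s\ge d$, and $y$ starts by entering a big node $z$.* The parent of $z$ is in the core, so $z$ determines both the run and $s$. Each $z$ thus accounts for at most $m$ nodes. Either $z$ starts a segment, or it is the only big child of its parent. In the latter case the parent is the last big node of the core, which happens at most once per run. So there are $O(n/m)$ choices of $z$.

To list the nodes, traverse $K_{s\bmod d}$ together with the subtree at $vR_s$, for each $s\le e$. Visit children in increasing order, and stop at the first one missing from $T$. As $T$ is ordered, this misses nothing and costs constant time per listed node. ∎

*Proof of Theorem 1.* For a member $v\pi^i$ of a run,
$$(a\star b)(v\pi^i)=\sum_{\kappa=(r,y)}\ \sum_{h\in A_\kappa}a(\pi^hR_ry)\,b(v\pi^{i+h}R_ry).$$
For each run and key, Lemma 1 computes the inner sum for all $i\in I$ in time $\tilde O(|B_\kappa|)$. Lemma 3 bounds the total. ∎

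### 3.2 Conjunctive Patterns

A *conjunctive pattern* is a CorePyPM pattern generated by
$$p::=x\mid f(p_1,\dots,p_r)\mid F(p_1,\dots,p_r)\mid p\,;\mathtt{guard}(g)\mid p\,;(p'\approx x)\mid\exists x.p.$$
Here $f$ is an operator and $F$ is a function variable. A guard $g$ is a conjunction of linear equations, with integer coefficients, in attribute values $x.\alpha$. There are a fixed number of attributes. Each is a total function on terms, and its values on the subterms of the subject are part of the input.

We require patterns to be *well scoped*. In $p\,;\mathtt{guard}(g)$, each variable of $g$ must occur as a subpattern of $p$, and likewise for $x$ in $p\,;(p'\approx x)$. Bound variables are renamed apart. The size $m$ includes the guards.

We use the declarative semantics of [8]. A pattern *matches at $v$* if some assignment $\theta$ of terms to variables, together with an assignment of operators to function variables, makes it agree with the subterm at $v$. Under that same assignment, every guard must hold, and $p'$ must match $\theta(x)$ in every constraint $p'\approx x$.

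An algorithm *finds all matches with one-sided error* if it outputs every matching node and, with probability at least $1-N^{-c}$, no other node. The constant $c$ is arbitrary. Only nodes are output, since writing all the substitutions could take $\Theta(nm)$ space.

**Theorem 2 (Nonlinear Matching).** *All matches of a conjunctive pattern of size $m$ in a term of size $n$ can be found with one-sided error in expected time $\tilde O(n+m)$.*

*Proof.* Let $T$ be the tree of the subject. Label each node with its symbol, its arity, its attributes, the constant $1$, and a number $\mathrm{id}$ that is equal for two nodes exactly when their subterms are equal. These numbers can be computed in time $\tilde O(n)$ [9].

*From patterns to equations.* Delete the existential binders. As they are renamed apart, this does not affect whether a witnessing assignment exists. Now visit the pattern at the empty address, using the following rules for a subpattern at address $w$. The *home* of a variable or function variable is the address of its first visit.

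| Subpattern | Action at address $w$ |
|---|---|
| $x$ | Emit $\mathrm{id}(w)=\mathrm{id}(\mathrm{home}(x))$. |
| $f(p_1,\dots,p_r)$ | Emit $\mathrm{sym}(w)=f$. Visit each $p_i$ at $wi$. |
| $F(p_1,\dots,p_r)$ | Emit $\mathrm{arity}(w)=r$ and $\mathrm{sym}(w)=\mathrm{sym}(\mathrm{home}(F))$. Visit each $p_i$ at $wi$. |
| $p\,;\mathtt{guard}(g)$ | Visit $p$ at $w$. Emit $g$, reading $x.\alpha$ as $\alpha(\mathrm{home}(x))$. |
| $p\,;(p'\approx x)$ | Visit $p$ at $w$, and then $p'$ at $\mathrm{home}(x)$. |

The visited addresses form an ordered tree $P$ with at most $m$ nodes, and the equations have total size $O(m)$.

The pattern matches at $v$ if and only if $P$ fits at $v$ and the equations hold with each address $w$ replaced by $vw$. Indeed, given a match, induction along the visit shows that each subpattern visited at $w$ matches the subterm at $vw$. In particular, $\theta(x)$ is the subterm at $v\,\mathrm{home}(x)$, and the equations follow. Conversely, assign to each variable the subterm at its home, and to each function variable the symbol at its home. The equations then supply every side condition of the matching rules.

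*Finding where the shape fits.* Cole, Hariharan and Indyk [6] find all nodes at which one binary tree fits in another in deterministic time $O(N\log^3N)$. Apply this to the first-child/next-sibling encodings of $P$ and $T$. The result is the set $S$ of nodes at which $P$ fits.

*Testing the equations.* Move all terms to the left side, multiply each equation by an independent uniform element of $\mathbb F_q$, and add. Collecting terms gives a weight function $a_\lambda$ on $P$ for each of the $O(1)$ labelings $\lambda$. The value of the combination at $v\in S$ is $\sum_\lambda(a_\lambda\star\lambda)(v)$. Compute these values by Theorem 1, and output the nodes with value zero.

Every match is output. Choose $q$ larger than $N^{c+1}$ and larger than the absolute value of any left side. If an equation fails at $v$, its left side is then nonzero in $\mathbb F_q$, so the combination is uniform. By a union bound, a false match is reported with probability at most $n/q\le N^{-c}$. ∎

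### 3.3 Pattern Alternates

To handle alternates, we need correlations at nodes where only part of the pattern fits.

**Theorem 3 (General Correlation).** *There is a constant $\varepsilon>0$ such that, for any two weighted trees of total size $N$, all values of $a\star b$ can be computed exactly in expected time $O(N^{3/2-\varepsilon})$.*

The proof is in Appendix A.

A *switch pattern* is generated by
$$p::=x\mid f_1(p,\dots,p)\,\|\cdots\|\,f_k(p,\dots,p)\qquad(k\ge1),$$
subject to two conditions on each group of alternates, or *switch*:

1. The operators $f_1,\dots,f_k$ are distinct.
2. A variable that occurs both inside and outside the switch occurs in every branch of it.

The GELU pattern of Section 2.3 satisfies both.

**Theorem 4 (Matching with Alternates).** *All matches of a switch pattern of size $m$ in a term of size $n$ can be found with one-sided error in expected time $O((n+m)^{3/2-\varepsilon})$.*

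*Proof.* Encode the subject as a tree $T$ in which each term node has one child, reached by its symbol. That child has the arguments as its children $1,\dots,r$. Encode the pattern as a tree $P$ in the same way. A switch then has one *branch node* for each $f_i$, and variables are leaves.

For a term node $v$, say that $w\in P$ is *selected* if $vw\in T$. Each selected switch has at most one selected branch. The pattern matches at $v$ exactly when every selected switch has a selected branch, and the selected occurrences of each variable lie over equal subterms.

The first condition says that the numbers of selected switches and selected branches are equal. One correlation tests this everywhere, with weight $1$ on switches, $-1$ on branches, $0$ on variables, and $1$ on all of $T$.

For the second condition, treat each variable $x$ independently. Send the weight $0$ down from the root toward the occurrences of $x$. A switch copies its weight to each branch containing $x$. A branch splits its weight among its arguments containing $x$, uniformly at random subject to preserving the sum. Let $a(w)$ be the weight that reaches the occurrence $w$, and set $a=0$ elsewhere. Work is needed only at lowest common ancestors of occurrences, so all these weights can be computed in time $\tilde O(m)$.

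Fix $v$ satisfying the first condition. We claim that the weights of the selected occurrences of $x$, if there are any, are uniform subject to having sum zero. Let $g$ be the lowest common ancestor of all occurrences of $x$. It receives weight zero. A switch strictly below $g$ that contains $x$ also has an occurrence outside it, so it contains $x$ in every branch.

By induction from the leaves, each selected node strictly below $g$ that contains $x$ has a selected occurrence in its subtree. Moreover, given the node's weight, the weights of these occurrences are uniform with that sum. The same step applies at $g$, unless no occurrence is selected. This proves the claim.

Consequently, the contribution of $x$ to $(a\star\mathrm{id})(v)$ is zero if its selected occurrences have equal ids, and is uniform otherwise. The contributions of different variables are independent. Thus a match always gives zero, and a failure of the second condition gives zero with probability $1/q$. Two applications of Theorem 3 and a union bound finish the proof. ∎

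## 4 Use in Compilers and Limits

We now turn from terms to graphs, and then to the features that our bounds leave out.

### 4.1 Fusion

A *computation graph* $G$ is a directed acyclic graph in which each node has a symbol, attributes, and an ordered list of edges to its operands. An edge into $z$ is a *use* of $z$. All nodes are reachable from a root, which may be a return node listing the model's outputs. The size $n$ counts nodes and edges.

A *graph pattern* $H$ is a rooted graph of the same kind. Its *operator nodes*, which include the root, carry symbols or function variables. Its other nodes are variables and have no operands. It may have a guard, consisting of linear equations on the attributes of its nodes. Its size $m$ counts nodes, edges and the guard.

An *occurrence at $v$* is a map $h:H\to G$ that sends the root to $v$ and satisfies the guard. At operator nodes it preserves arities, ordered operands and symbols, with function variables interpreted consistently. The occurrence is *sealed* if:

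* $h$ is injective on operator nodes, and
* for each non-root operator node $o$, every use of $h(o)$ is the image of a use of $o$.

A sealed occurrence can be replaced by a kernel with one output, with nothing left behind to recompute. Its inputs and its result may be shared arbitrarily.

**Theorem 5 (Sealed Matching).** *The roots of all sealed occurrences of $H$ in $G$ can be found with one-sided error in expected time $\tilde O(n+m)$.*

*Proof.* For a node $z$ of either graph, let $[z]$ be the lexicographically least word of operand indices leading to it from the root. By acyclicity, no path to $z$ is a proper prefix of another. It follows that prefixes of least paths are least paths. Left-to-right depth-first search finds these paths.

The empty word and the words $[z]i$, for $1\le i\le\mathrm{arity}(z)$, therefore form an ordered tree of linear size. Call it $T$ for $G$ and $P$ for $H$. Label each word of $T$ with the identity, symbol, arity, attributes and number of uses of the graph node it reaches.

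Impose the following equations on $P$.

* Each $w\in P$ that reaches $z\in H$ has the same identity label as $[z]$.
* For each operator node $o$, the word $[o]$ has the required arity and symbol, with equal symbols for equal function variables.
* For each non-root operator node $o$, the use count at $[o]$ equals the number of uses of $o$ in $H$.
* The guard holds, with the attributes of $z$ read at $[z]$.

We claim that there is a sealed occurrence at $v$ exactly when $P$ fits at $[v]$ and these equations hold there. The last two steps of the proof of Theorem 2 then apply.

Suppose $h$ is sealed, and let $o$ be an operator node. Following uses backward shows that every path to $h(o)$ is a path to $v$ followed by the image of a path to $o$. Hence $[h(o)]=[v][o]$. So $P$ fits at $[v]$, and the equations hold.

Conversely, define $h(z)$ to be the node reached by $[v][z]$. The equations make $h$ an occurrence. If $o$ has operands, then $[v][o]$ has a child in $T$, so it equals $[h(o)]$. Thus $h$ is injective on nodes with operands, and hence on edges. The use counts now show that the uses of each non-root operator node $o$ map onto the uses of $h(o)$. Finally, two operator nodes without operands cannot share an image, since that image would have more uses than either of them. So $h$ is sealed. ∎

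### 4.2 Graph Partitioning

Cutler et al. also use patterns to carve a graph into pieces that are compiled separately. For this task the error can be removed.

**Corollary 6 (Partitioning).** *For a guard-free graph pattern, an inclusion-maximal family of sealed occurrences with disjoint sets of operator nodes can be found with no error in expected time $\tilde O(n+m)$.*

*Proof.* Run Theorem 5, and process the reported nodes $v$ in increasing order of the length of $[v]$. Skip $v$ if it is an operator node of an accepted occurrence. Otherwise check it directly in time $\tilde O(m)$, and accept it if the check succeeds.

Suppose sealed occurrences at $v$ and $v'$ share an operator node $z$. Then $[v]$ and $[v']$ are both prefixes of $[z]$, so the deeper root is an operator node of the other occurrence. The accepted family is therefore disjoint and maximal.

Each accepted occurrence owns $\Omega(m)$ operator nodes and outgoing edges, so the successful checks cost $\tilde O(n)$ in total. With $c=2$, the failed checks have expected total cost $\tilde O(nm)\cdot N^{-2}$. ∎

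### 4.3 Limits

The *orthogonal vectors* problem asks whether two sets $A,B$ of $k$ vectors in $\{0,1\}^D$ contain $a\in A$ and $b\in B$ with $a\cdot b=0$ over the integers. The next theorem gives reductions only, and asserts no lower bound.

**Theorem 7 (Reductions).** *Let $\gamma\ge1$. If all matches of switch patterns can be found in time $O(N^\gamma)$, then Boolean $k\times k$ matrices can be multiplied in time $O(k^{2\gamma})$. The same matching bound in any of the following settings solves orthogonal vectors in time $k^\gamma D^{O(1)}$:*

1. *patterns with unrestricted alternates;*
2. *recursive patterns, even with distinct head operators in all alternates;*
3. *linear patterns without alternates, matched against the term unfoldings of the nodes of a computation graph.*

*Proof.* For a bit vector $a$, let $t_a=g(a_1,a_2,\dots)$. For a bit vector $b$, let $p_b$ apply $g$ to the constant $0$ where $b_i=1$, and to a fresh variable elsewhere. Then $p_b$ matches $t_a$ exactly when $a\cdot b=0$. Using unary operators $s$ and $\#$, define
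$$\mathrm{Sel}(p_1)=\#(p_1),\qquad \mathrm{Sel}(p_1,\dots,p_k)=\#(p_1)\,\|\,s(\mathrm{Sel}(p_2,\dots,p_k)).$$
This matches $s^{j-1}(\#(t))$ exactly when $p_j$ matches $t$. Below, multiple subjects are placed under a common root.

For matrix multiplication, take a subject $s^{k-1}(\#(t_a))$ for each row $a$ of the first matrix. Apply $\mathrm{Sel}$ to the patterns $p_b$ for the columns $b$ of the second. The size is $O(k^2)$, and the matches identify the zero entries of the product.

For (1), match the alternation of all $p_b$ against the terms $t_a$.

For (2), write each $b\in B$ as a block of unary operators: $\mathit{open}$, then $u_i$ for each $i$ with $b_i=1$, then $\mathit{close}$. Let $t$ be the concatenation of the blocks, ending in a constant $\mathit{end}$. For $a\in A$, define by nested recursion
$$Q=\mathit{end}\,\|\,\mathit{open}(C),\quad C=\big\|_{a_i=0}u_i(C)\ \big\|\ \big\|_{a_i=1}u_i(K),\quad K=\mathit{close}(Q)\ \big\|\ \big\|_i u_i(K).$$
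The resulting pattern $Q_a$ has size $O(D^2)$, and it matches $t$ exactly when no $b$ is orthogonal to $a$. Apply $\mathrm{Sel}$ to these patterns, and match against $s^{k-1}(\#(t))$.

For (3), build for each $a$ a graph on nodes $(i,\beta)$, with $0\le i\le D$ and $\beta\in\{0,1\}$, keeping those reachable from $(0,0)$. For $i<D$, the node $(i,\beta)$ applies a binary operator to $(i+1,\beta)$ and $(i+1,\beta\vee a_{i+1})$. The node $(D,\beta)$ is the constant $\beta$. The pattern is the binary trie of $B$, with the constant $1$ at depth $D$ and fresh variables in place of missing children. It matches at $(0,0)$ exactly when no $b$ is orthogonal to $a$. ∎

We leave open whether Theorem 2 can be made deterministic, and whether Theorem 5 extends to injective occurrences that are not sealed.

## 5 Related Work

Theorem 2 has two direct ancestors. From Cole and Hariharan [5] we take the choice of a spine ending at a centroid, and the grouping of candidates along periodic paths. Their reduction tests the presence of nodes, while Theorem 1 computes arbitrary weighted sums. From Amir et al. [3] we take the use of random coefficients to test repeated variables. Lemma 1 is a transposed form of the Vandermonde method for sparse convolution with known support, as used by Bringmann, Fischer and Nakos [4].

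Automata-based matchers address a different cost, that of trying many patterns. Erkens and Laveaux [11] interleave symbol tests with equality tests for sets of nonlinear patterns, using automata that can be exponentially large. Mondada and Andrés-Martínez [17] precompute matchers for many port-graph patterns, and also pass from graphs to spanning trees. Our bounds concern one pattern of unrestricted size and include all preprocessing.

The proof of Theorem 3 combines several known ideas. The separation of periodic and aperiodic paths appears in Dubiner, Galil and Magen [10]. Choosing anchors by local content follows string synchronizing sets [15]. The frequency thresholds follow Abrahamson [1] and Yuster and Zwick [19]. The improvement below exponent $3/2$ relies on the recent convolution algorithm of Fischer, Jin, Polak and Uznański [12]. With ordinary Fourier transforms, our reduction gives $\tilde O(N^{3/2})$. The matrix reduction in Theorem 7 is analogous to one for Hamming distances attributed to Indyk (see [12]).

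## A Technical Appendix

This appendix proves Theorem 3. Put $\ell=\lceil N^{0.41}\rceil$.

### A.1 Tools

**Periods.** If a word has smallest period $d\le\ell$, then each of its factors of length at least $2\ell$ also has smallest period $d$. To see this, let $d'\le d$ be the smallest period of the factor. By the Fine–Wilf theorem, a word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$. So $d'$ divides $d$, and hence is a period of the whole word.

**Suffix listing.** Fix $Q\subseteq P$. After $\tilde O(N)$ preprocessing, we can list the suffixes of any $u\in T$ that belong to $Q$, in constant time each. Build the Aho–Corasick automaton of $P$ [2]. The transition table at a node is the table at its suffix link, overridden by its own children, so persistent search trees store all the tables. Run the automaton down $T$, and shortcut the suffix links to members of $Q$. For a listed suffix $w$, a level-ancestor query gives the node $v$ with $u=vw$.

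**Matrix multiplication** [7]. Two $k\times k$ matrices can be multiplied in $O(k^{2.38})$ arithmetic operations.

**Sums of sparse convolutions** [12, Theorem 1.2]. For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. Suppose we are given $J$ pairs of vectors of length $M$, with $t$ nonzero entries in total, over a field of characteristic greater than $M$. Then the sum of their $J$ convolutions can be computed in time $\tilde O((t+M)M^\delta+M^{1-\varepsilon_0}J)$, counting field operations at unit cost.

### A.2 Classifying the Pattern Nodes

A *gram* is a word of length $4\ell$. Mark each distinct gram occurring along a path of $P$ or $T$ independently with probability $\rho=\min(1,\ln(4N)/\ell)$. An *anchor* is a node whose word ends in a marked gram. We want two properties:

1. There are at most $4\rho N=\tilde O(N/\ell)$ anchors.
2. Whenever $\ell+1$ consecutive grams along a path of $T$ are pairwise distinct, one of them is marked.

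Each fails with probability at most $1/4$, by Markov's inequality and a union bound respectively. We can name the grams and check both properties in time $\tilde O(N\ell)$, so we resample until they hold.

For a word $w$ of length at least $3\ell$, let $w^-$ be $w$ without its last $\ell$ letters. Call $w\in P$:

* *anchored* if it contains a marked gram;
* *periodic* if it is not anchored, $|w|\ge3\ell$, and $w^-$ has a period at most $\ell$;
* *stray* otherwise.

For each $d\le\ell$, whether a node has period $d$ follows from the answer for its parent and one letter comparison. The classification therefore takes time $\tilde O(N\ell)$. We compute the contribution of each class to $a\star b$ separately.

### A.3 Stray Nodes

We show that each $u\in T$ has at most $5\ell$ stray suffixes. They are all suffixes of $W$, the longest suffix of $u$ with no marked gram. If $|W|<5\ell$, we are done. Otherwise let $W^\circ$ be $W$ without its first and last $\ell$ letters.

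Take a factor of $W^\circ$ of length $3\ell$, and extend it by $\ell$ letters on each side. The extension contains $\ell+1$ consecutive unmarked grams, so two of them are equal. The word spanned by these two has a period at most $\ell$, and it contains the original factor.

Thus every factor of $W^\circ$ of length $3\ell$ has a period at most $\ell$. Consecutive such factors overlap in at least $2\ell$ letters, so they have the same smallest period. Hence $W^\circ$ itself has a period at most $\ell$.

For a suffix $w$ of $W$ with $3\ell\le|w|\le|W|-\ell$, the word $w^-$ is a suffix of $W^\circ$, so $w$ is not stray. This leaves at most $4\ell$ possible lengths, which proves the bound. Suffix listing now computes all stray contributions in time $\tilde O(N\ell)$.

### A.4 Anchored Nodes

A node of either tree that contains a marked gram has a unique *split* $xy$, where $x$ is its longest prefix that is an anchor. The remainder $y$ is either empty or extends the parent's remainder by one letter. We can therefore name all remainders consistently by inserting them in one trie.

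Define a matrix $X$ by $X[x,y]=a(xy)$ for each split $xy$ in $P$. Define $Y$ by $Y[y,z]=b(zy)$ for each split $zy$ in $T$. All other entries are zero.

If $w$ splits as $xy$, then $vw$ splits as $(vx)y$, since every gram ending at or after $vx$ lies inside $w$. The anchored contribution at $v$ is therefore
$$\sum_{x\text{ an anchor of }P,\ vx\in T}(XY)[x,vx].$$

Each matrix has at most $N$ nonzero entries. Handle the columns of $X$ with at most $\ell$ nonzero entries directly, in total time $O(N\ell)$. At most $N/\ell$ columns remain, and dense multiplication handles them in time $\tilde O((N/\ell)^{2.38})$.

Finally, for each anchor $z$ of $T$, list its suffixes $x$ that are anchors of $P$. Add $(XY)[x,z]$ at the node $v$ with $z=vx$. There are $\tilde O((N/\ell)^2)$ such pairs. The total time for this class is $\tilde O(N^{1.41})$.

### A.5 Periodic Nodes

The *signature* of a word is its last $3\ell$ letters. Suppose $|w|\ge3\ell$ and $w^-$ has a period at most $\ell$. Then $w$ is determined by its signature and its length, because the last $2\ell$ letters of $w^-$ determine that period.

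Call $z\in T$ *cyclic* if $|z|\ge2\ell$ and its last $2\ell$ letters have a period at most $\ell$. Link $z$ to its parent if $|z|>2\ell$ and its last $2\ell+1$ letters have such a period. These tests take time $O(N\ell)$ in total.

Linked nodes are cyclic with the same smallest period, so the parent determines the child's last letter. Each node thus has at most one linked child, and the links partition the cyclic nodes into downward *chains*. A path of length at least $2\ell$ from $v$ to $z$ has a period at most $\ell$ exactly when its node at offset $2\ell$ lies on the same chain as $z$.

Fix a chain $z_0,\dots,z_{r-1}$, and let $v_i$ be the ancestor of $z_i$ at distance $2\ell$. For each signature $\kappa$, define two vectors.

* $a_\kappa(s)=a(w)$, where $w$ is the periodic node of $P$ with signature $\kappa$ and length $3\ell+s$.
* $b_\kappa(j)=b(u)$, where $u$ is the node of $T$ with signature $\kappa$ and $u^-=z_j$.

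An entry is zero if the node does not exist. By the observations above, the contribution of this chain at $v_i$ is exactly
$$\sum_\kappa\sum_{s\ge0}a_\kappa(s)\,b_\kappa(i+s).$$
Every pair $(v,w)$ with $w$ periodic and $vw\in T$ is counted once, on the chain containing $(vw)^-$. The vectors $a_\kappa$ do not depend on the chain and have at most $|P|$ nonzero entries in total. Over all chains, the vectors $b_\kappa$ have at most $|T|$.

Group together the chains with $2^{h-1}<r\le2^h$. Within a group, truncate each $a_\kappa$ to $s<2^h$, and lay the chains end to end in slots of length $2^{h+1}$. The padding prevents one chain from contributing to another. After reversing the $a_\kappa$, each of the $O(\log N)$ groups is a sum of convolutions, with vectors padded to length $4N$ and at most $N$ nonzero entries in total.

Take $\delta=1/4$ in the theorem of [12], assume without loss of generality that $\varepsilon_0<1$, and put $\tau=N^{(1-\varepsilon_0)/2}$. Signatures for which $a_\kappa$ has at most $\tau$ nonzero entries are handled directly in time $O(N\tau)$. At most $N/\tau$ signatures remain, and the theorem handles them in time $\tilde O(N^{5/4}+N^{2-\varepsilon_0}/\tau)$.

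The three classes together take expected time
$$\tilde O\big(N^{1.41}+N^{(3-\varepsilon_0)/2}\big).$$
This proves Theorem 3 for any positive $\varepsilon<\min(0.09,\ \varepsilon_0/2)$. ∎
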